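# The Variation Evolving Method Can Fail to Converge under State Constraints of Order Three or More

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The Variation Evolving Method (VEM) seeks the solution of a constrained Optimal Control Problem (OCP) as the limit of a descent flow. We show that this limit need not exist, even for polynomial data. For every $q\ge3$, a strictly feasible OCP is constructed with integrator dynamics, quadratic control cost, polynomial terminal cost and two linear state constraints of order $q$. From an open set of feasible initial guesses, the flow stays bounded and its cost tends to the global minimum, no faster than $1/\tau$, while the terminal state oscillates forever. Order three is the exact threshold in the class studied. This class consists of strictly feasible fixed-horizon problems with analytic costs, quadratic in the control, and with linear subsystems that carry one affine path constraint each and interact only at the terminal time. If all constraints of such a problem have order at most two, every bounded trajectory converges, and its cost converges like $O(\tau^{-1-\varepsilon})$ for some $\varepsilon>0$.**

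## I. INTRODUCTION

Many numerical methods for Optimal Control Problems (OCPs) improve a feasible control by descent. A decreasing cost does not make the control converge, and there are smooth functions on the plane whose bounded gradient trajectories have no limit [1][2]. The usual remedy is analyticity. Łojasiewicz proved that bounded gradient trajectories of analytic functions converge [3]. His inequality extends to finite-dimensional problems with analytic constraints [4], and Simon carried it to function spaces [5].

Less is known when an inequality is imposed at every time. Scagliotti proved convergence of the gradient flow for a class of analytic OCPs without path constraints [6], and Rupp treated equality constraints [7]. Colombo, Spolaor and Velichkov proved constrained Łojasiewicz inequalities for particular obstacle problems, and observed that Simon's method does not apply to such constraints [8]. Their planar example of failure uses a non-analytic boundary. For state constraints, the second-order theory of Ref. [9] assumes finitely many junction points, whereas Robbins [10] and Milyutin [11] found that a third-order constraint can produce infinitely many. This phenomenon is called chattering.

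Zhang and Gao extended the Variation Evolving Method (VEM) to general path constraints [12]. They evolve the control in a variation time $\tau$, take its value at $\tau=+\infty$ as the solution, and conclude that convergence is guaranteed whenever an optimal solution exists. In this paper we determine, for a class of analytic OCPs, how far the existence of that limit can be guaranteed. It can be guaranteed for bounded trajectories when the constraints have order at most two. At each higher order it fails for polynomial data, and local minima play no part in the failure. We know of no earlier counterexample of this kind, and of no earlier identification of the threshold.

Throughout, the horizon is fixed, the dynamics are linear and the constraints are strictly feasible. Sec. II recalls the evolution equation and the Łojasiewicz inequality. Sec. III defines the class and proves the two main theorems. Discretization and the scope of the results are then discussed, followed by examples. The letters $c$ and $C$ denote positive constants that may change from line to line.

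## II. PRELIMINARIES

### *A. The evolution equation*

Let $H=L^2(0,T;\mathbb R^m)$, let $\mathbb D\subset H$ be closed and convex, and let $\nabla J$ be Lipschitz on bounded sets. Given a symmetric positive-definite gain matrix $K$, the VEM selects the velocity $v$ that minimizes
$$\langle\nabla J(u),v\rangle+\tfrac12\langle v,K^{-1}v\rangle$$
over the tangent cone of $\mathbb D$ at $u$. Under the regularity assumed below, that cone is given by the linearized constraints, so this is the problem in Eqs. (53)–(54) of Ref. [12]. With $\mathcal N(u)$ the normal cone, the evolution equation is
$$u_\tau\in-K\big(\nabla J(u)+\mathcal N(u)\big).\tag{1}$$
This form allows the path multipliers to be measures. Define the slope
$$S(u)=\operatorname{dist}\big(0,\nabla J(u)+\mathcal N(u)\big).$$
It is lower semicontinuous on $\mathbb D$. We call $u$ stationary if $S(u)=0$.

**Lemma 1** [13, Ch. III]: For each $u(0)\in\mathbb D$, Eq. (1) has a unique maximal locally Lipschitz solution, which can be continued as long as it stays bounded. Its right derivative is the velocity selected above.

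This is the theorem on Lipschitz perturbations of maximal monotone operators, applied in the inner product $\langle\cdot,K^{-1}\cdot\rangle$ after truncating $\nabla J$ outside a ball. Since the velocity minimizes over a cone, $dJ/d\tau=-\langle u_\tau,K^{-1}u_\tau\rangle$. Hence, for almost every $\tau$,
$$\frac{dJ}{d\tau}\le-c\|u_\tau\|^2,\qquad S(u)\le C\|u_\tau\|.\tag{2}$$

### *B. The Łojasiewicz inequality*

A set is called *definable* if it is obtained by finitely many products, Boolean operations and projections from polynomial inequalities and from graphs of analytic functions restricted to compact boxes. Definable sets are subanalytic [14]. A function is definable if its graph is.

**Lemma 2** [4, Theorem 3.1]: Let $W$ be a subanalytic function on a closed subset of a Euclidean space, continuous there and equal to $+\infty$ elsewhere. Let $\partial W$ be its limiting subdifferential. If $0\in\partial W(z_*)$, there is $\alpha\in(\frac12,1)$ such that
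$$|W(z)-W(z_*)|^\alpha\le C\operatorname{dist}(0,\partial W(z))$$
for all $z$ in the domain near $z_*$.

## III. CONVERGENCE OF THE VEM AND THE ORDER OF THE CONSTRAINTS

### *A. Problem definition*

**Problem 1:** The state $x=(x_1,\dots,x_r)$ and the control $u=(u_1,\dots,u_r)\in H$ consist of $r\ge1$ vector blocks. Minimize
$$J(u)=\varphi(x(T))+\sum_{i=1}^r\int_0^T\Big(\tfrac12|u_i|^2+\ell_i(x_i,t)\Big)dt\tag{3}$$
subject to
$$\dot x_i=A_ix_i+B_iu_i,\qquad x(0)=x^0,\qquad \Gamma x(T)=g,\tag{4}$$
and the scalar path constraints
$$y_i(t):=\mathbf c_i^{\mathrm T}x_i+\mathbf b_i^{\mathrm T}u_i+d_i(t)\ge0 .\tag{5}$$
The matrices and vectors are constant, and we assume the following.

i) The functions $\varphi,\ell_i,d_i$ are real analytic everywhere.

ii) Each constraint has an *order* $q_i$. It is $0$ if $\mathbf b_i\ne0$. Otherwise it is the least $q\ge1$ with $\mathbf c_i^{\mathrm T}A_i^{q-1}B_i\neq0$.

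iii) The map $u\mapsto\Gamma x(T)$ is onto, and some bounded control satisfying (4) has $y_i\ge\varepsilon_0>0$ on $[0,T]$ for all $i$.

This is a subclass of the problems of Ref. [12]. The feasible set $\mathbb D$ is closed and convex, but $J$ need not be convex.

**Theorem 1:** For every $q\ge3$ there is an instance of Problem 1 with $r=2$, $q_1=q_2=q$, integrator dynamics, $\ell_i=d_i=0$, polynomial $\varphi$ and $\min_{\mathbb D}J=0$, which has the following property. For every gain $K$ there is a nonempty relatively open set $U\subset\mathbb D$ such that each solution of (1) starting in $U$ satisfies:

i) It exists for all $\tau\ge0$ and is precompact in $H$.

ii) $c/\tau\le J(u(\tau))\le C/\sqrt\tau$ for all large $\tau$.

iii) Its limit points form a nondegenerate segment of optimal controls, and the terminal state has no limit. In particular, $u(\tau)$ does not converge even weakly.

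**Theorem 2:** Suppose that all $q_i\le2$ in Problem 1. For each $u_*\in\mathbb D$ there is $\alpha\in(\frac12,1)$ such that
$$|J(u)-J(u_*)|^\alpha\le C\,S(u)\qquad\text{for all }u\in\mathbb D\text{ near }u_*.\tag{6}$$
Every bounded solution of (1) has finite length and converges in $H$ to a stationary control $u_\infty$. For some $\varepsilon>0$,
$$J(u(\tau))-J(u_\infty)=O(\tau^{-1-\varepsilon}),\qquad\|u(\tau)-u_\infty\|=O(\tau^{-\varepsilon/2}).$$

The idea of Theorem 1 is to cut a chattering optimal trajectory in two and let a decision variable slide its accumulation point toward the cut. The total cost of the two pieces is an exact polynomial in that variable, while the value at the cut oscillates. A polynomial penalty then creates a winding valley like those of the smooth examples [1][2].

### *B. A chattering profile*

Fix $q\ge3$ and put $k=2q$. Let $Y$ minimize
$$E(y)=\int_0^\infty\Big(\tfrac12(y^{(q)})^2+y\Big)dt$$
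over $y\ge0$ with $y(0)=1$ and $y^{(j)}(0)=0$ for $1\le j<q$. The direct method and strict convexity give a unique minimizer. On $(0,\infty)$ it satisfies
$$(-1)^qY^{(k)}+1=\mu,\tag{7}$$
where $\mu$ is a nonnegative measure carried by $\{Y=0\}$. Thus $Y\in C^{k-2}$. For $q=3$ this is a problem of Robbins' type [10]. We need quantitative information for all $q\ge3$, and begin with a weighted energy argument in the spirit of Bernis [15].

**Lemma 3:** There is $\varepsilon_1>0$ such that, if $Y\le\varepsilon_1\rho^k$ on an interval $(t_0-\rho,t_0+\rho)\subset(0,\infty)$, then $Y(t_0)=0$.

**Proof:** Eq. (7) is preserved by the rescaling $Y(t_0+\rho t)/\rho^k$, so we work on $(-1,1)$, with $M=\sup Y\le\varepsilon_1$. Take a cutoff $0\le\eta\le1$ supported there and equal to $1$ on $I=[-\frac12,\frac12]$. Put $a_j=\int\eta^{2j}(Y^{(j)})^2$. Testing (7) with $\eta^{k}Y$ gives
$$a_q+\int\eta^kY\le Ca_q^{1/2}\sum_{j<q}a_j^{1/2}.$$
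Integration by parts gives $a_j\le a_{j-1}^{1/2}(a_{j+1}^{1/2}+Ca_j^{1/2})$ for $1\le j<q$. By Young's inequality and induction, $a_j\le\delta a_q+C_\delta a_0$ for $j<q$ and every $\delta>0$. Hence
$$\int_I\big((Y^{(q)})^2+Y\big)\le CM^2 .$$
The embedding $H^q(I)\subset C(I)$ is compact, so for every $\delta>0$,
$$\sup_IY\le\delta\|Y^{(q)}\|_{L^2(I)}+C_\delta\int_IY\le C\delta M+CC_\delta M^2 .$$
Choosing first $\delta$ and then $\varepsilon_1$ small makes this at most $2^{-k}M$. The hypothesis therefore holds with $\rho/2$ in place of $\rho$. Iteration gives $Y(t_0)=0$. ■

Since $E(Y)<\infty$, the same embedding on unit intervals shows that $Y(t)\to0$ as $t\to\infty$. By Lemma 3, $Y$ has compact support. Define
$$T=\sup\{t:Y(t)>0\},\qquad\Theta(s)=\frac{Y((1-s)T)}{s^k}\quad(0<s\le1).$$

**Lemma 4:** The function $\Theta$ is bounded. There are $\Lambda>1$ and $c_0>0$ such that, for all small $s>0$, the interval $[s,\Lambda s]$ contains a zero of $\Theta$ and a point where $\Theta\ge c_0$.

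**Proof:** Put $Z(\rho)=Y(T-\rho)$, which vanishes for $\rho\le0$.

We first show that positive zeros of $Z$ accumulate at $0$. Otherwise let $(0,b)$, with $b\le T$, be the maximal interval on which $Z>0$. There $Z$ is a polynomial of degree exactly $k$, with a zero of order at least $k-1$ at $0$. If $b<T$, it also has a double zero at $b$, which is impossible. If $b=T$, its derivative has degree $2q-1$ and at least $(2q-2)+(q-1)$ zeros. This is impossible because $q\ge3$.

Next let $(a,b)$, with $0<a<b<T$, be a component of $\{Z>0\}$. Write $\tilde\mu$ for the reflected measure. Integrating (7) gives
$$(-1)^qZ(\rho)=Q(\rho)-\frac{\rho^k}{k!},\qquad Q(\rho)=\int_{[0,\rho]}\frac{(\rho-\xi)^{k-1}}{(k-1)!}\,d\tilde\mu(\xi).$$
From $Z(b)=Z'(b)=0$ we get $Q(b)=b^k/k!$ and $Q'(b)=kQ(b)/b$. Since $\tilde\mu$ vanishes on $(a,b)$, we also have $Q'(b)\le(k-1)Q(b)/(b-a)$. Hence $b\le ka$.

It follows that $[\rho/k,\rho]$ contains a zero for all small $\rho$. Also $Q$ is nonnegative and nondecreasing, so $Z\le b^k/k!$ on $(a,b)$. Thus $Z(\rho)\le C\rho^k$ for small $\rho$, and $\Theta$ is bounded.

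Finally, $Z$ is positive at some point of $(0,\rho/2]$. Lemma 3 at that point, with radius $\rho/2$, gives $\max_{[0,\rho]}Z\ge c\rho^k$. By the upper bound, this maximum is attained in $[c'\rho,\rho]$ for a fixed $c'>0$. Take $\Lambda=\max(k,1/c')$. ■

### *C. Construction of the counterexample*

The horizon is the number $T$ just defined. With four scalar controls $v_1,\dots,v_4$, the two subsystems are
$$\big(y_1^{(q)}=v_1,\ \ \dot z_1=y_1,\ \ \dot w_1=v_3,\ \ \dot w_2=v_4\big),\qquad\big(y_2^{(q)}=v_2,\ \ \dot z_2=y_2\big).$$
Initially $y_1=1$, $y_2=2^{-k}$, and all other states vanish. The constraints are
$$y_1\ge0,\qquad y_2\ge0,\qquad y_1^{(j)}(T)=(-1)^jy_2^{(j)}(T)\quad(0\le j<q).$$
Write $s=w_1(T)$ and $\theta=w_2(T)$. Put
$$N=2k+4,\qquad e_*=(1+2^{-k-1})E(Y),\qquad\beta=6^Ne_* .$$
The running cost is $\frac12\sum v_i^2$, and the terminal cost is the polynomial
$$\varphi=(1-s)^k(z_1+z_2)-e_*(1-s)^{k-1}-\frac{s^2+\theta^2}{2T}+\frac12(s^k\theta-y_1)^2+\beta s^N.\tag{8}$$

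**Proof of Theorem 1:**

*Step 1: An identity for the cost.* Join the outputs by setting $y(t)=y_1(t)$ on $[0,T]$ and $y(t)=y_2(2T-t)$ on $[T,2T]$. The terminal constraints say exactly that $y\in H^q(0,2T)$. Assumption iii) holds, since integrator chains are controllable and a smooth positive $y$ has the required end values.

Put $\tilde v=(v_3-s/T,\,v_4-\theta/T)$, which has mean zero. Then $(y,\tilde v,\theta,s)$ are affine coordinates on the controls satisfying (4), and $\mathbb D$ is given by $y\ge0$. With $\sigma=1-s$ we have $J=R+\beta s^N$, where
$$R=\int_0^{2T}\Big(\tfrac12(y^{(q)})^2+\sigma^ky\Big)dt-e_*\sigma^{k-1}+\tfrac12\|\tilde v\|^2+\tfrac12\big(s^k\theta-y(T)\big)^2.\tag{9}$$
For $|s|\le\frac15$ define
$$Y_s(t)=Y(\sigma t)+2^{-k}Y\big(2\sigma(2T-t)\big).$$
The two summands have disjoint supports, and $Y_s$ has the required end values. By (7),
$$(-1)^qY_s^{(k)}+\sigma^k=\mu_s$$
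for a nonnegative measure $\mu_s$ carried by $\{Y_s=0\}$. A change of variables shows that the integral in (9) equals $e_*\sigma^{k-1}$ at $y=Y_s$. Expanding about $Y_s$ therefore gives
$$R=\tfrac12\|(y-Y_s)^{(q)}\|^2+\int y\,d\mu_s+\tfrac12\|\tilde v\|^2+\tfrac12\big(s^k\theta-y(T)\big)^2.\tag{10}$$

Thus $R\ge0$ on $\mathbb D$ when $|s|\le\frac15$. When $|s|>\frac15$ we have $|\sigma|\le6|s|$, and (9) gives $J\ge\beta s^N-e_*|\sigma|^{k-1}>0$. So $\min_{\mathbb D}J=0$, attained at $(Y_0,0,\theta,0)$ for every $\theta$.

*Step 2: Slope across the valley.* For $0<s\le\frac15$ let
$$\gamma(s)=(Y_s,0,\Theta(s),s)\in\mathbb D.$$
Since $Y_s(T)=s^k\Theta(s)$, we have $R(\gamma(s))=0$. For any $u\in\mathbb D$ with this value of $s$, Eq. (10) gives $|y(T)-Y_s(T)|\le C\sqrt R$. Hence
$$\|u-\gamma(s)\|\le Cs^{-k}\sqrt R.\tag{11}$$
For fixed $s$ the cost is convex in $(y,\tilde v,\theta)$. Therefore $R=J(u)-J(\gamma(s))\le S(u)\|u-\gamma(s)\|$, and
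$$S(u)\ge cs^k\sqrt R.\tag{12}$$

*Step 3: Trapping.* For a small $s_0\le\frac1{10}$, set
$$\Omega=\{u\in\mathbb D:0<s<s_0,\ R\le s^N\},\qquad U=\{u\in\Omega:R<s^N,\ J<\beta s_0^N\}.$$
The set $U$ is relatively open and contains $\gamma(s_0/2)$. By (11), on $\Omega$ we have
$$\|u-\gamma(s)\|\le Cs^2,\qquad\beta s^N\le J\le(\beta+1)s^N.\tag{13}$$
In particular $\Omega$ is bounded.

Consider a solution starting in $U$, and let $\psi=R-s^N=J-(\beta+1)s^N$. At almost every time when $0<s<s_0$ and $\psi\ge0$, Eqs. (2) and (12) give $\|u_\tau\|\ge cs^{k+N/2}=cs^{N-2}$. At such times,
$$\frac{d\psi}{d\tau}\le-c\|u_\tau\|^2+Cs^{N-1}\|u_\tau\|\le0$$
if $s_0$ is small enough. Thus $\psi\le0$ as long as $0<s<s_0$.

The value $s_0$ is never reached, since $\beta s^N\le J(u(0))<\beta s_0^N$. If $s$ first reached $0$ at a finite time, it would pass through all small positive values on the way. By (13) and Lemma 4, $\theta$ would have no limit at that time, contradicting continuity. The solution therefore stays in $\Omega$ and is global.

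*Step 4: Descent along the valley.* Fix the coordinates $(y,\tilde v,\theta)$ of a point of $\Omega$. As a function of $s\in[-\frac15,\frac15]$, the expression (9) is nonnegative and has a uniformly bounded second derivative. Taylor's formula with increments $\pm\sqrt R/10$ gives $|\partial_sR|\le C\sqrt R$. This also holds when $R=0$, which is an interior minimum.

Both directions of variation of $s$ are feasible, so $|\beta Ns^{N-1}+\partial_sR|\le CS(u)$. Together with (12), this yields
$$S(u)\ge cs^{N+k-1}\quad\text{on }\Omega.\tag{14}$$
Since $2(N+k-1)\le3N$, Eqs. (2), (13) and (14) imply $dJ/d\tau\le-cJ^3$. Hence $J\le C/\sqrt\tau$ and $s\to0$.

Now $Y_s\to Y_0$ in $H^q$, and $s(\tau)$ is continuous. By (13) and Lemma 4, the solution is precompact, and its set of limit points is
$$\Big\{(Y_0,0,\theta,0):\ 0\le\theta\le\limsup_{s\downarrow0}\Theta(s)\Big\}.$$
This proves i) and iii).

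*Step 5: The lower bound.* For large $\tau$, choose $\tau_1<\tau$ with $s(\tau_1)=\Lambda s(\tau)$. By Lemma 4 and (13), $\theta$ varies by at least $c_0/2$ on $[\tau_1,\tau]$. The Cauchy–Schwarz inequality and (2) give
$$c\le\Big(\int_{\tau_1}^\tau\|u_\tau\|\Big)^2\le C\tau J(u(\tau_1)).$$
By (13), $J(u(\tau_1))\le CJ(u(\tau))$. This completes the proof of ii). ■

### *D. Junctions of constraints of order at most two*

We return to a general instance of Problem 1. Consider one subsystem, of order $q\le2$, and drop its index. An *extremal* consists of a state $x$ with $y\ge0$, a costate $\lambda$ of bounded variation, and a nonnegative measure $\mu$ carried by $\{y=0\}$, such that on $(0,T)$
$$u=-B^{\mathrm T}\lambda+\mathbf b\mu,\qquad\dot\lambda=-A^{\mathrm T}\lambda-\ell_x+\mathbf c\mu.\tag{15}$$
For $q=0$ the multiplier $\mu$ is an $L^2$ function. With $X=(x,\lambda,t)$, the system reads
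$$\dot X=F(X)+\mathbf e\mu,$$
$$F=(Ax-BB^{\mathrm T}\lambda,\,-A^{\mathrm T}\lambda-\ell_x,\,1),\qquad\mathbf e=(B\mathbf b,\mathbf c,0).$$

Let $h_0=\mathbf c^{\mathrm T}x+d-\mathbf b^{\mathrm T}B^{\mathrm T}\lambda$ and $h_{j+1}=\nabla h_j\cdot F$. Put $\kappa=|\mathbf b|^2$ if $q=0$, and $\kappa=|\mathbf c^{\mathrm T}A^{q-1}B|^2$ otherwise. For $q=1,2$, direct differentiation gives $\nabla h_j\cdot\mathbf e=0$ for $j<2q-1$, and $\nabla h_{2q-1}\cdot\mathbf e=(-1)^q\kappa$. Hence $y^{(j)}=h_j(X)$ for $j<2q$. In all three cases,
$$y^{(2q)}=f+(-1)^q\kappa\mu,\qquad f(t)=h_{2q}(X(t)).\tag{16}$$
For $q=0$ this means $y=\max(f,0)$, with $f$ continuous. Eliminating $\mu$ gives
$$\dot X=G(X)+\tilde{\mathbf e}\,y^{(2q)},\qquad\tilde{\mathbf e}=(-1)^q\mathbf e/\kappa,\quad G=F-h_{2q}\tilde{\mathbf e}.\tag{17}$$

A *gap* is a component of $\{t\in(0,T):y>0\}$. On a gap, $\dot X=F(X)$. On an open interval where $y=0$, $\dot X=G(X)$.

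**Lemma 5:** If $q\le2$, the number of gaps is uniformly bounded over all extremals for which $X$ stays in a given compact set.

Sussmann proved bounds of this type for piecewise analytic vector fields [16]. Here the field is driven by a measure, so we give a direct proof.

**Proof:** A *block* is a compact interval $I\subset(0,T)$ that begins with a gap and ends with a gap. Its length is denoted by $\delta$. Suprema of $f$ are essential suprema. All constants are independent of the extremal.

*Step 1: An approximate chain of derivatives.* If $q\ge1$, both $y$ and $\dot y$ vanish at the ends of each gap in $I$. For $q=2$ this holds because $y$ is nonnegative and $C^1$. For $q=1$, Eq. (16) allows only downward jumps of $\dot y$, while $\dot y(t-)\le0\le\dot y(t+)$ at a zero of $y$.

Since $2q-1\le3$, Rolle's theorem gives a zero of $y^{(2q-1)}$ in each of these gaps. This derivative also vanishes almost everywhere on $\{y=0\}$. By (16),
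$$|y^{(2q-1)}|\le\delta\sup_I|f|\quad\text{almost everywhere on }I.\tag{18}$$

For $q\ge1$ put $\tilde X=X-\tilde{\mathbf e}\,y^{(2q-1)}$, whose derivative is $G(X)$. For $q=0$ put $\tilde X=X$, whose derivative is $G(X)+\tilde{\mathbf e}y$, with $0\le y\le|f|$. In each case $\tilde X$ is Lipschitz, and $X,\tilde X$ stay in a fixed box. Define
$$H_0=h_{2q},\qquad H_{j+1}=\nabla H_j\cdot G,$$
$$g_j(t)=H_j(\tilde X(t)),\qquad m_j=m_j(I)=\delta^j\max_I|g_j|.$$

The ring of analytic germs is Noetherian. So near each point, some $H_p$ is an analytic combination of its predecessors. Differentiating along $G$ gives the same for every larger index on the same neighborhood. By compactness there is $p\ge1$ with
$$|H_p|\le C\sum_{j<p}|H_j|\quad\text{on the box}.\tag{19}$$

By (18), $|f-g_0|\le C\delta\sup_I|f|$, which is trivial for $q=0$. Thus $\sup_I|f|\le2m_0$ for small $\delta$. For $j\le p$ we obtain, almost everywhere on $I$,
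$$|f-g_0|\le C\delta m_0,\qquad|\dot g_j-g_{j+1}|\le Cm_0.\tag{20}$$

*Step 2: The function $f$ is not close to a monomial.* Let $[t_0,t_1]$ be a block with at least two gaps. We claim that, for every real $\zeta$ and integer $j\ge0$,
$$|\zeta|\,\big(\tfrac25(t_1-t_0)\big)^j\le\sup_{[t_0,t_1]}|f-\zeta(t-t_0)^j|.\tag{21}$$
It suffices to find probability measures $P_\pm$ on the block with $\pm\int f\,dP_\pm\ge0$ and with means at least $t_0+\frac25(t_1-t_0)$. One then integrates against $P_-$ if $\zeta>0$, or against $P_+$ if $\zeta<0$, and applies Jensen's inequality.

Let $(a,t_1)$ be the last gap, so that $a>t_0$.

- For $q=0$, use the point mass at $t_1$ for both measures, since $f(t_1)=0$.
- For $q=1$, use the uniform measure on $(a,t_1)$ for both, since $\int_a^{t_1}f=\int_a^{t_1}\ddot y=0$.
- For $q=2$, let $P_+$ have density proportional to $(t-a)^2(t_1-t)^2$ on $(a,t_1)$. The integral of $f$ against this polynomial is $24\int_a^{t_1}y>0$.
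- For $q=2$, let $P_-$ have as its density the cubic B-spline with knots $t_0,t_0,a,t_1,t_1$. Its mean is the average of the knots. The integral of $y^{(4)}$ against this density is $24$ times the divided difference of $y$ at the knots, which is zero. Since $f\le y^{(4)}$ as measures, $\int f\,dP_-\le0$.

This proves (21). By time reversal, it also holds with the two ends exchanged.

*Step 3: Induction.* We show for $\nu=0,\dots,p$ that there are $N_\nu\ge2$ and $C_\nu$ such that every sufficiently short block with at least $N_\nu$ gaps satisfies
$$m_j\le C_\nu m_\nu\qquad(0\le j\le\nu).\tag{22}$$
The case $\nu=0$ is trivial. Assume (22) for some $\nu<p$, and let $I$ contain at least $nN_\nu$ gaps. Then $I$ contains a block $I'$ with at least $N_\nu$ gaps and length at most $\delta/n$.

Choose an end $t_1$ of $I$ farthest from the midpoint of $I'$, and let $t_0$ be the end of $I'$ farther from $t_1$. The interval between $t_0$ and $t_1$ is a block that contains $I'$ and has length at least $\delta/2$. Applying (22) to $I'$ gives
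$$\delta^j|g_j(t_0)|\le C_\nu m_\nu(I)/n\qquad(j<\nu).$$

Put $\Delta=m_\nu/n+m_{\nu+1}+\delta m_0$, with all terms referring to $I$. Integrating (20) from $t_0$, successively for $j=\nu,\nu-1,\dots,0$, yields
$$\delta^j\Big|g_j(t)-g_\nu(t_0)\frac{(t-t_0)^{\nu-j}}{(\nu-j)!}\Big|\le C\Delta\quad\text{on }I.$$
The case $j=0$, together with (20) and (21), gives $\delta^\nu|g_\nu(t_0)|\le C\Delta$. Hence $\sum_{j\le\nu}m_j\le C\Delta$, with $C$ independent of $n$ and $\delta$. For large $n$ and small $\delta$, the terms $m_\nu/n$ and $\delta m_0$ can be absorbed on the left. This proves (22) for $\nu+1$.

*Step 4: Conclusion.* For a short block with at least $N_p$ gaps, (19) and (22) give $m_p\le C\delta m_p$. If $\delta$ is small, then $m_p=m_0=0$, and $f=0$ on $I$. For $q=0$ this gives $y=0$. For $q\ge1$, on each gap $y$ is then a polynomial of degree at most three with two double zeros, so again $y=0$. Both cases contradict the presence of a gap.

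Thus, for some fixed $\delta_*>0$, no block of length at most $\delta_*$ contains $N_p$ gaps. Partition $[0,T]$ into intervals of length at most $\delta_*$. Apart from at most two gaps reaching $0$ or $T$, every gap lies in one of these intervals or contains a partition point. This bounds their number. ■

### *E. Convergence for orders at most two*

**Proof of Theorem 2:** If $S(u_*)>0$, Eq. (6) follows from lower semicontinuity. So let $u_*$ be stationary. We reduce to finite dimensions, as Simon did [5], but by convex minimization instead of the implicit function theorem.

*Step 1: Reduction.* Let $\mathbb B=\{u:\|u\|\le\|u_*\|+1\}$, and let $x_v$ be the response to a control $v$ from the zero initial state. On $\mathbb B$,
$$D^2J(u)[v,v]\ge\|v\|^2-C\|x_v\|_\infty^2 .$$
Let $P$ be the orthogonal projection of $H$ onto polynomials of degree less than $n$. The map $v\mapsto x_v$ is compact. So for large $n$ and then large $\omega$, the function
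$$\Phi(u,z)=J(u)+\tfrac\omega2\|Pu-z\|^2,\qquad z\in PH,$$
is strongly convex in $u\in\mathbb B$, with modulus $\frac12$.

Append a chain of $n$ integrators to each control component. This changes neither $J$, $\mathbb D$ nor the orders, and it makes $Pu$ a linear function of $x(T)$. Thus $\Phi(\cdot,z)$ has the form (3), with $z$ appearing only in the terminal cost.

Let $u(z)$ minimize $\Phi(\cdot,z)$ over $\mathbb D\cap\mathbb B$, with value $W(z)$. By strong convexity, $u(z)$ is Lipschitz in $z$, and $W$ is $C^1$ with
$$\nabla W(z)=\omega\,(z-Pu(z)).$$
For $z_*=Pu_*$ we have $u(z_*)=u_*$, $W(z_*)=J(u_*)$ and $\nabla W(z_*)=0$. Restrict $z$ to a small closed ball about $z_*$, so that $u(z)$ is interior to $\mathbb B$.

*Step 2: Bounded multipliers.* Bounded controls are dense in $H$. By assumption iii), there is therefore $\rho>0$ such that each vector $\xi$ with $|\xi|\le\rho$ equals $\Gamma x(T)-g$ for a control $u_\xi$ with all $y_i\ge\varepsilon_0/2$. These controls can be chosen uniformly bounded.

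The convex multiplier rule now gives a terminal multiplier $\pi$ and path multipliers $\mu_i\ge0$ at $u(z)$. For $q_i\ge1$ this uses strict feasibility in $C[0,T]$. For $q_i=0$ it uses that $u_i\mapsto y_i$ is onto $L^2$, and it gives $\mu_i\in L^2$. Testing the multiplier identity with $u_\xi-u(z)$ yields
$$\langle\nabla_u\Phi,\,u_\xi-u(z)\rangle+\pi^{\mathrm T}\xi\ge\frac{\varepsilon_0}2\sum_i\mu_i([0,T]).$$
Taking $\xi$ of length $\rho$ opposite to $\pi$ bounds $\pi$ and the masses of the $\mu_i$. Hence each subsystem follows an extremal (15) in a compact box independent of $z$.

*Step 3: Definability.* By Lemma 5, $[0,T]$ splits into a bounded number of intervals, in the interior of which each $X_i$ follows either $F_i$ or $G_i$. Subdivide so that every duration is at most a fixed $\delta_0$, where the flows of these fields are analytic near $[0,\delta_0]\times\text{box}$. On each piece the control is an analytic function of the $X_i$, by (15) and (16).

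Consider all concatenations of this many pieces. They are described by finitely many choices of fields, together with durations and initial values in compact boxes. Require that the time components fit together to cover $[0,T]$, that the state be continuous, that (4) and (5) hold, and that $u\in\mathbb B$. These are definable conditions. For each choice of fields, $\Phi$ is analytic in the parameters and $z$.

Every such concatenation belongs to $\mathbb D\cap\mathbb B$, and $u(z)$ is one of them. Thus $W(z)$ is the minimum of $\Phi$ over this family. So $W$ is definable, and Lemma 2 applies to it.

*Step 4: The inequality.* Let $u\in\mathbb D$ be near $u_*$, and put $z=Pu$. Then $\Phi(u,z)=J(u)$ and $\nabla_u\Phi(u,z)=\nabla J(u)$. Strong convexity gives $\|u-u(z)\|\le2S(u)$, and therefore
$$0\le J(u)-W(z)\le2S(u)^2,\qquad\|\nabla W(z)\|\le2\omega S(u).$$
By Lemma 2, $|J(u)-J(u_*)|\le2S(u)^2+CS(u)^{1/\alpha}$. This proves (6) when $S(u)\le1$, and the other case is immediate.

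*Step 5: Convergence.* Along a bounded solution, (2) gives $\int_0^\infty S(u)^2d\tau<\infty$. Choose $\tau_n\to\infty$ and
$$\xi_n\in\nabla J(u_n)+\mathcal N(u_n),\qquad u_n=u(\tau_n),$$
such that $\xi_n\to0$ and $u_n$ converges weakly. Put $J_0=J-\frac12\|\cdot\|^2$. The states converge uniformly, so $\nabla J_0(u_n)$ converges strongly. Since $u_n$ is the projection of $\xi_n-\nabla J_0(u_n)$ onto $\mathbb D$, it converges strongly to a stationary control $u_\infty$.

Let $V=J(u)-J(u_\infty)$, which decreases to zero. If $V$ reaches zero, the solution is constant from then on. Otherwise, (2) and (6) give, near $u_\infty$,
$$-\frac d{d\tau}V^{1-\alpha}\ge c\|u_\tau\|,\qquad\frac{dV}{d\tau}\le-cV^{2\alpha}.$$
By the first inequality, the solution cannot leave this neighborhood after a sufficiently late $\tau_n$, and its remaining length is at most $CV^{1-\alpha}$. The second gives $V=O(\tau^{-1/(2\alpha-1)})$. The stated rates follow with $\varepsilon=(2-2\alpha)/(2\alpha-1)$. ■

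**Remark 1:** Step 5 uses the orders only through (6). So in Theorem 1, inequality (6) fails at every limit point, for every $\alpha<1$.

**Table 1** Bounded solutions of the VEM for Problem 1

| | All orders at most two | Example of any order $q\ge3$ |
|---|---|---|
| Limit set | One stationary control | A segment of optimal controls |
| Length | Finite | Infinite |
| Cost above its limit | $O(\tau^{-1-\varepsilon})$ | At least $c/\tau$ |

## IV. DISCUSSION

### *A. Finite steps in the variation time*

The failure persists under the projected Euler scheme
$$u^{n+1}=\arg\min_{v\in\mathbb D}\Big\{\langle\nabla J(u^n),v-u^n\rangle+\frac1{2h}\langle v-u^n,K^{-1}(v-u^n)\rangle\Big\},$$
which is the gradient projection method in function space.

**Corollary 1:** In the example of Theorem 1, take $s_0$ and the fixed step $h>0$ sufficiently small. For every $u^0\in U$, the iterates are bounded and $J(u^n)\to0$, but their terminal states do not converge.

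**Proof:** Suppose $u^n\in\Omega$, and put $D=\|u^{n+1}-u^n\|$. The optimality condition of the step and the Lipschitz bound on $\nabla J$ give, for small $h$,
$$J(u^{n+1})\le J(u^n)-cD^2/h,\qquad S(u^{n+1})\le CD/h.$$
Since $J\ge0$, Eq. (13) yields $D\le Cs_n^{k+2}$. So $s_n/2<s_{n+1}<2s_n$, and $J<\beta s_0^N$ forces $s_{n+1}<s_0$.

If $\psi(u^{n+1})>0$, then (12) gives $D/h\ge cs_n^{N-2}$. Consequently
$$\psi(u^{n+1})-\psi(u^n)\le D\big(-cD/h+Cs_n^{N-1}\big)\le0,$$
a contradiction. Thus the iterates stay in $\Omega$. Their steps are square summable, so $S(u^n)\to0$, and $s_n\to0$ by (14).

Every small $s>0$ lies between two consecutive values $s_n$ and $s_{n+1}$. Since $|\Theta'(s)|\le Cs^{-k}$, we get $|\theta_n-\Theta(s)|\le Cs^2$. By Lemma 4, $\theta_n$ has no limit. ■

### *B. Fixed meshes*

Suppose the example is replaced by a problem with finitely many linear control parameters and finitely many constraint points. Its cost is then a polynomial on a polyhedron. By Lemma 2 and the length argument above, every bounded trajectory of its projected gradient flow converges. Convergence on every such mesh therefore does not imply convergence of the flow in function space.

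### *C. Scope of the threshold*

After the outputs are joined, the example has the single constraint $y\ge0$, with a cost involving the interior value $y(T)$. We have not decided whether one constraint suffices when interior-point costs are excluded. Theorem 2 does not cover nonlinear dynamics, a free terminal time, or several constraints on one subsystem. Theorem 1 rules out a general convergence theorem for every larger class that contains its example.

## V. ILLUSTRATIVE EXAMPLES

**Example 1:** For $q=3$, the counterexample has ten states and four controls. With $e_*=\frac{129}{128}E(Y)$, its terminal cost is
$$\varphi=(1-s)^6(z_1+z_2)-e_*(1-s)^5-\frac{s^2+\theta^2}{2T}+\frac12(s^6\theta-y_1)^2+e_*(6s)^{16}.$$
The constraints bound two positions whose jerks are controlled.

If accelerations are controlled instead, so that $q=2$, the profile becomes
$$Y(t)=\frac{(T-t)_+^3(T+3t)}{72},\qquad T=72^{1/4}.$$
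It has a single junction. The corresponding problem (8) falls under Theorem 2, and all its bounded solutions converge.

**Example 2:** The number $\varepsilon$ in Theorem 2 cannot be uniform over the class. Take $T=1$, $\dot x=u$, $x(0)=0$, the constraint $x+1\ge0$, and $\varphi=x^N-x^2/2$ with $N\ge4$ even. For $K=1$, a positive constant control $u=s$ remains constant in $t$ and obeys $ds/d\tau=-Ns^{N-1}$. Hence $J=s^N$ has exact order $\tau^{-1-2/(N-2)}$.

## VI. CONCLUSION

For the analytic class of Problem 1, the order of the path constraints decides whether convergence of bounded VEM trajectories can be guaranteed. At orders zero, one and two, the number of junctions is locally uniformly bounded, and convergence follows without convexity or strict complementarity. At every higher order there is a polynomial problem in which chattering along the normal time produces a permanent oscillation along the variation time. Existence of an optimal solution, strict feasibility, polynomial data and descent to the optimal cost are thus together insufficient for the control to converge.
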